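# A Short Proof of Identifiability for Latent Causal Invariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2020) state that a latent causal invariance model (LaCIM) is determined by data from several environments, up to a permutation and a shift of its sufficient statistics. As printed, the theorem is false, so it cannot be proved at its literal strength. We prove it with four amendments and show by counterexample that none can be omitted. Three are already used in the original argument. The fourth asks different values of the confounder to have different natural parameters. It is needed only for unknown mixing weights, where the original argument has a gap. Our proof consists of four short lemmas. It deconvolves once, never differentiates a decoder, and imports no identifiability theorem.

## 1 Introduction

A predictor that relies on the context of an object, such as the background of an image, can fail when the context changes. Sun et al. (2020) model this with two latent factors. The factor $S$ causes the label $Y$, and $S$ and $Z$ together cause the input $X$. A hidden confounder $C$, whose law varies between environments, makes $S$ and $Z$ dependent. Their main result, Theorem 4.4 of that paper, says that the observed laws determine the statistics of $S$, those of $Z$, and the mechanism from $S$ to $Y$.

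Their proof compares densities through four Fourier deconvolutions. It then calls on three results of Khemakhem et al. (2020) and one of Barndorff-Nielsen (1965). We work instead with the change of latent variables $h$ between two models that fit the same data. The label forces $h$ to be triangular, and the rest follows by examining $h$ one fibre at a time.

The contributions are as follows. **(i) For the statement**, we give a corrected theorem in Section 4.2 and justify each correction in Section 5. **(ii) For the proof**, we give a self-contained argument in Section 7.1, which includes the missing identification of the mixture components. **(iii) For the scope**, the same argument needs less smoothness and covers Gaussian factors with varying mean and variance, which the original assumptions exclude.

## 2 Related Work

The closest work is Sun et al. (2020), later published as Sun et al. (2021). All our comments concern the former text. Its template is the identifiable VAE of Khemakhem et al. (2020). From that paper we take the deconvolution, the separate treatment of one and of several statistics per coordinate, and the idea of exploiting the turning points of a non-monotone statistic. Subtracting log-densities across environments goes back to Hyvärinen and Morioka (2016). Xi and Bloem-Reddy (2023) removed the Jacobians from such arguments by viewing $h$ as a transport of measures, and we follow them. Our use of minimal statistics follows Lachapelle et al. (2024). Thus Lemma 7.3 below is a known argument. Triangular changes of variables appear in Liu et al. (2021) as semantic-preserving reparameterizations.

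Hidden mixture components have been identified under other kinds of structure: (i) three conditionally independent observed variables (Allman et al., 2009); (ii) irreducibility of the components (Katz-Samuels et al., 2019) or independence between observed coordinates (Kanamori et al., 2026); and (iii) piecewise affine decoders (Kivva et al., 2022; Wu, 2026). Here the independent variables are seen only through an unknown nonlinear map.

We handle this with two classical devices. One is the convex hull of the range of a vector measure, or *zonoid*, familiar from the comparison of experiments (Blackwell, 1951). The other is the leading-term argument for units of group rings (Higman, 1940). We have not seen them combined for this purpose.

## 3 Preliminaries

**Problem Setting.** The law of $(X,Y)$ is given in environments $e=1,\dots,m$. Two models are *observationally equivalent* if they produce the same law in each environment. A tilde marks the objects of the second model.

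**Notation.** A *box* is a product of non-empty open intervals, possibly unbounded. We write $\phi_*\rho$ for the image of a measure, $[F]_{\mathcal S}$ and $[F]_{\mathcal Z}$ for the two parts of a map into $\mathcal S\times\mathcal Z$, and $\delta_i$ for the standard basis vectors. If $G$ has full column rank, $G^+$ is a left inverse. A *block permutation matrix* is an invertible matrix of $k\times k$ blocks with exactly one nonzero block in each block row and block column.

## 4 Methodology

Section 4.1 fixes the model. Section 4.2 recalls the original claim and states what we prove.

### 4.1 Latent Causal Invariance Models

Fix boxes $\mathcal S\subset\mathbb R^{q_s}$ and $\mathcal Z\subset\mathbb R^{q_z}$, a set $\mathcal X\subset\mathbb R^{q_x}$, positive integers $k_s,k_z,R$, and the laws of two noise vectors $\varepsilon_x,\varepsilon_y$.

**Definition 4.1 (The class $\mathcal P_{\exp}$).** In environment $e$, the confounder takes the value $c_r$ with probability $L_{er}$, for $r=1,\dots,R$. Given $c_r$, the factors $S$ and $Z$ are independent, with densities

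$$
v\mapsto\exp\Big(\langle\Gamma^t_{r,e},\mathbf T^t(v)\rangle+\sum_{i=1}^{q_t}B^t_i(v_i)-A^t_{r,e}\Big),\qquad t=s,z,
$$

on their boxes. Here $\mathbf T^t(v)=(\mathbf T^t_1(v_1),\dots,\mathbf T^t_{q_t}(v_{q_t}))$, each $\mathbf T^t_i$ is a $C^1$ map into $\mathbb R^{k_t}$, and each $B^t_i$ is a real Borel function. The observations are

$$
X=f_x(S,Z)+\varepsilon_x,\qquad Y=f_y(S)+\varepsilon_y,
$$

with $\varepsilon_x$, $\varepsilon_y$ and $(S,Z)$ independent. The map $f_x:\mathcal S\times\mathcal Z\to\mathcal X$ is a homeomorphism, and $f_y$ is continuous and injective.

**Remark 1.** This makes explicit the conventions of the original proof. That proof uses the same noise laws in both models and differentiates the decoders and their inverses. We need only continuity. Continuity of $f_y$ serves only to obtain Eq. (3) below everywhere, rather than almost everywhere.

### 4.2 Identifiability Analysis

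**Definition 4.2 (The relation $\sim_p$).** For models $\theta,\tilde\theta$, write $\theta\sim_p\tilde\theta$ if there are block permutation matrices $M_s,M_z$ and vectors $a_s,a_z$ such that, for all $x\in\mathcal X$,

$$
\tilde{\mathbf T}^s([\tilde f_x^{-1}]_{\mathcal S}(x))=M_s\mathbf T^s([f_x^{-1}]_{\mathcal S}(x))+a_s,\tag{1}
$$

$$
\tilde{\mathbf T}^z([\tilde f_x^{-1}]_{\mathcal Z}(x))=M_z\mathbf T^z([f_x^{-1}]_{\mathcal Z}(x))+a_z,\tag{2}
$$

$$
p_{\tilde f_y}\big(\cdot\mid[\tilde f_x^{-1}]_{\mathcal S}(x)\big)=p_{f_y}\big(\cdot\mid[f_x^{-1}]_{\mathcal S}(x)\big).\tag{3}
$$

Here $p_{f_y}(\cdot\mid s)$ is the law of $f_y(s)+\varepsilon_y$.

The main text of Sun et al. asks for permutation matrices, while their supplement works with block permutation matrices. Adopting the latter is our first amendment. Their hypotheses are:

- **(A1)** The characteristic functions of the two noises vanish only on null sets.
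- **(A2)** The decoders are bijections onto their images, and $f_x$ is $C^2$.
- **(A3)** For each $t,i$, the entries of $\mathbf T^t_i$ are twice differentiable and linearly independent.
- **(A4)** The range of $(\mathbf T^s,\mathbf T^z)$ has an interior point in $\mathbb R^{q_sk_s+q_zk_z}$.
- **(A5)** The matrix $L$ has full column rank. So does the matrix $G^t$ with rows $\Gamma^t_{r,e}-\Gamma^t_{1,1}$, for $t=s,z$.

**Theorem 4.3 ($\sim_p$-identifiability).** *Let $\theta,\tilde\theta\in\mathcal P_{\exp}$ be observationally equivalent. Suppose that $\theta$ satisfies (A1)–(A5), and that:*

- **(A6)** *In both models the natural parameters do not depend on $e$. We write them as $\Gamma^t_r$ and $\tilde\Gamma^t_r$.*
- **(A7)** *If $k_t=1$, then no $\mathbf T^t_i$ is strictly monotone.*
- **(A8)** *For each $t$, the vectors $\Gamma^t_1,\dots,\Gamma^t_R$ are distinct.*

*Then $\theta\sim_p\tilde\theta$, and $\tilde L$ equals $L$ up to the order of its columns.*

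The original proof uses (A6) when it solves one linear system for $R$ component densities common to all environments. It introduces (A7) explicitly in its permutation step. Only (A8) is new, and it excludes finitely many proper linear subspaces of parameter values.

**Extension to weaker hypotheses.** A $C^1$ map into a space of higher dimension has a null image, so (A4) forces $k_s=k_z=1$. We therefore also consider two weaker conditions, each for $t=s,z$:

- **(A3′)** No function $\langle\gamma,\mathbf T^t\rangle$ with $\gamma\ne0$ is constant.
- **(A4′)** The functions $\exp\langle\gamma,\mathbf T^t\rangle$, for $\gamma\in\mathbb R^{q_tk_t}$, are linearly independent.

Distinct exponentials are linearly independent on any non-empty open set, so (A4) implies (A4′). Comparing $\gamma$ with $0$ shows that (A4′) implies (A3′). The statistics $(v_i,v_i^2)$ satisfy (A4′). Indeed, multiplication by $e^{-N|v|^2}$ with $N$ large turns a linear relation into one between distinct Gaussian densities, and these are linearly independent (Yakowitz and Spragins, 1968).

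**Theorem 4.4 (Extensions).** *Let $\theta,\tilde\theta\in\mathcal P_{\exp}$ be observationally equivalent.*

1. *Theorem 4.3 holds with (A2)–(A4) replaced by (A4′).*
2. *If $\tilde L=L$, it holds with (A2)–(A4) and (A8) replaced by (A3′).*
3. *Under (A1) alone, Eq. (3) holds, and $[\tilde f_x^{-1}]_{\mathcal S}=g\circ[f_x^{-1}]_{\mathcal S}$ for a homeomorphism $g$.*

Part 2 includes the case $L=\tilde L=I$, in which the environment determines the confounder. Most of the original proof concerns this case.

## 5 Counterexamples

Each example satisfies (A1)–(A5) and omits one amendment. Unless stated otherwise, the boxes are whole Euclidean spaces, the decoders are identity maps, and the noises are standard Gaussian.

**Example 5.1 (Literal permutations).** In any model satisfying the hypotheses, replace $(\mathbf T^s,\Gamma^s)$ by $(2\mathbf T^s,\Gamma^s/2)$. No law changes. By (A3′), Eq. (1) forces $M_s=2I$, which is not a permutation matrix.

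**Example 5.2 (Without (A6)).** Take $q_s=1$, $q_z=3$, $m=R=2$, and any invertible stochastic matrix $L$ with positive entries. Let every statistic be $v_i^2$. Given $c_r$ in environment $e$, let $S\sim\mathcal N(0,r+2e)$. Let $Z$ be a centred Gaussian with the following diagonal precision:

| | $r=1$ | $r=2$ |
|---|---|---|
| $e=1$ | $(1,1,1)$ | $(2,1,1)$ |
| $e=2$ | $(1,2,1)$ | $(1,1,2)$ |

Then (A7) holds, and each factor has four distinct natural parameters. Let $p^e(s,z)$ be the latent densities, and put

$$
F_s=\nabla_zp^1(s,\cdot)\times\nabla_zp^2(s,\cdot).
$$

This field is smooth, bounded, divergence-free and orthogonal to both gradients. Its flow $\Phi_{s,\tau}$ thus exists for all times $\tau$, and preserves volume and both functions $p^e(s,\cdot)$. Hence the diffeomorphism $h(s,z)=(s,\Phi_{s,s}(z))$ preserves $s$ and both latent laws. Changing only the decoder, to $\tilde f_x=h^{-1}$, gives an observationally equivalent model.

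At $s=0$ and $z=(1,1,1)$, the table gives $-\nabla_zp^1=(a,b,*)$ and $-\nabla_zp^2=(c,d,*)$, with $a>b>0$ and $d>c>0$. The third entry of $F_0(z)$ is therefore $ad-bc>0$. Since $\partial_s\Phi_{s,s}(z)|_{s=0}=F_0(z)$, the left side of Eq. (2) depends on $s$. The right side does not, whatever $M_z$ is.

Fields of this form are due to Nambu (1973). Measure-preserving maps are a standard obstruction in nonlinear ICA (Hyvärinen and Pajunen, 1999).

**Example 5.3 (Without (A7)).** This is the example of Khemakhem et al. (2020, Proposition 1). Take $q_s=q_z=2$, $L=I_3$ and $\mathbf T^t(v)=v$. Give both factors identity covariance and the three means $0,\delta_1,\delta_2$. Rotate $S$ by $45^\circ$ and undo the rotation in both decoders. Then Eq. (1) forces $M_s$ to be that rotation.

**Example 5.4 (Without (A8)).** Take $q_s=q_z=1$, statistics $v^2$, and the laws $\alpha=\mathcal N(0,1)$ and $\beta=\mathcal N(0,\frac12)$. Let $\theta$ have components $\alpha\otimes\alpha$, $\beta\otimes\alpha$, $\alpha\otimes\beta$, and let $L$ have rows $(1,0,0)$, $(\frac12,\frac12,0)$, $(0,0,1)$.

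For $\tilde\theta$, take $\tilde L=I_3$ and replace the second component by $\frac{\alpha+\beta}{2}\otimes\alpha$. The $S$-components of $\tilde\theta$ form an exponential family with base measure $\alpha$, natural parameters $0,1,0$, and statistic

$$
\tilde{\mathbf T}^s(s)=\log\big(1+\sqrt2\,e^{-s^2/2}\big).
$$

Both models satisfy (A1)–(A7), and they are observationally equivalent. But $\tilde{\mathbf T}^s$ is bounded and non-constant, so it is not an affine function of $s^2$. Thus Eq. (1) fails, and the weights are not identified either.

## 6 Conclusions & Discussions

Identifiability of LaCIM has three sources. The label alone determines $S$ up to a homeomorphism. Conditional independence of $S$ and $Z$ determines the mixture components. Likelihood ratios between those components then determine the statistics. When the components themselves vary with the environment, Theorem 4.4(3) still applies, but Example 5.2 shows that the full conclusion can fail. We do not settle which further hypotheses would restore it.

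## References

- Allman, E. S., Matias, C. and Rhodes, J. A. (2009), 'Identifiability of parameters in latent structure models with many observed variables', *Ann. Statist.* 37.
- Barndorff-Nielsen, O. (1965), 'Identifiability of mixtures of exponential families', *J. Math. Anal. Appl.* 12.
- Blackwell, D. (1951), 'Comparison of experiments', *Proc. Second Berkeley Symposium*.
- Higman, G. (1940), 'The units of group-rings', *Proc. London Math. Soc.* 46.
- Hyvärinen, A. and Morioka, H. (2016), 'Unsupervised feature extraction by time-contrastive learning and nonlinear ICA', *NeurIPS*.
- Hyvärinen, A. and Pajunen, P. (1999), 'Nonlinear independent component analysis: existence and uniqueness results', *Neural Networks* 12.
- Kanamori, T., Hirose, Y. and Yamamoto, S. (2026), 'Identifiability and estimation for unlabeled finite mixtures under marginal independence', arXiv:2606.07914.
- Katz-Samuels, J., Blanchard, G. and Scott, C. (2019), 'Decontamination of mutual contamination models', *JMLR* 20.
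- Khemakhem, I., Kingma, D. P., Monti, R. P. and Hyvärinen, A. (2020), 'Variational autoencoders and nonlinear ICA: a unifying framework', *AISTATS*.
- Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022), 'Identifiability of deep generative models without auxiliary information', *NeurIPS*.
- Lachapelle, S. et al. (2024), 'Nonparametric partial disentanglement via mechanism sparsity', arXiv:2401.04890.
- Liu, C. et al. (2021), 'Learning causal semantic representation for out-of-distribution prediction', *NeurIPS*.
- Nambu, Y. (1973), 'Generalized Hamiltonian dynamics', *Phys. Rev. D* 7.
- Sun, X., Wu, B., Zheng, X., Liu, C., Chen, W., Qin, T. and Liu, T.-Y. (2020), 'Latent causal invariant model', arXiv:2011.02203.
- Sun, X. et al. (2021), 'Recovering latent causal factor for generalization to distributional shifts', *NeurIPS*.
- Wu, P. (2026), 'Beyond ICA: identifiability by symmetry breaking', arXiv:2607.23182.
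- Xi, Q. and Bloem-Reddy, B. (2023), 'Indeterminacy in generative models: characterization and strong identifiability', *AISTATS*.
- Yakowitz, S. J. and Spragins, J. D. (1968), 'On the identifiability of finite mixtures', *Ann. Math. Statist.* 39.

## 7 Supplementary Materials

### 7.1 Proof of Theorems 4.3 and 4.4

Fix observationally equivalent models $\theta,\tilde\theta$ and assume (A1). Let $P^e$ be the law of $(S,Z)$ in environment $e$, and put $h=\tilde f_x^{-1}\circ f_x$. Lemma 7.1 shows that $h$ is triangular, and Lemma 7.2 that it matches the components. Lemma 7.3 shows that it acts affinely on the statistics, and Lemma 7.4 that this action permutes blocks.

**Lemma 7.1 (Triangular form).** *We have $h_*P^e=\tilde P^e$ for all $e$. Moreover $h(s,z)=(g(s),\kappa_s(z))$, where $g$ and all $\kappa_s$ are homeomorphisms, and $f_y=\tilde f_y\circ g$.*

*Proof.* Divide the characteristic function of $(X,Y)$ by that of $(\varepsilon_x,\varepsilon_y)$. By (A1), the characteristic functions of the noiseless pairs in the two models agree almost everywhere, hence everywhere by continuity. So these pairs have the same law. Applying $\tilde f_x^{-1}$ to their first entries gives, in each environment,

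$$
\big(h(S,Z),\,f_y(S)\big)\overset{d}{=}\big((\tilde S,\tilde Z),\,\tilde f_y(\tilde S)\big).
$$

Thus $h_*P^e=\tilde P^e$. As $P^e$ has a positive density, it also follows that $f_y(s)=\tilde f_y([h]_{\mathcal S}(s,z))$ for almost every $(s,z)$.

Since $\tilde f_y$ is injective, $[h]_{\mathcal S}(s,z)=[h]_{\mathcal S}(s,z')$ for almost every $(s,z,z')$, and so for all by continuity. Hence $h$ has the stated form. By symmetry so does $h^{-1}$, which supplies continuous inverses for $g$ and each $\kappa_s$. Finally, $f_y=\tilde f_y\circ g$ almost everywhere, hence everywhere. ∎

From now on assume (A6). Let $\mu_r$ and $\nu_r$ be the laws of $S$ and $Z$ given $c_r$, and let $u_r$ be the density of $\mu_r$.

**Lemma 7.2 (Matching the components).** *Assume (A5). Assume also either that $\tilde L=L$, or that (A4′) and (A8) hold. After relabelling the components of $\tilde\theta$, we have $\tilde L=L$ and, for all $r$ and almost every $s$,*

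$$
g_*\mu_r=\tilde\mu_r,\qquad(\kappa_s)_*\nu_r=\tilde\nu_r.
$$

*Proof.* Let $Q$ and $\tilde Q$ be the columns of measures with entries $h_*(\mu_r\otimes\nu_r)$ and $\tilde\mu_r\otimes\tilde\nu_r$. Lemma 7.1 gives $LQ=\tilde L\tilde Q$, so $Q=L^+\tilde L\tilde Q$.

If $\tilde L=L$, then $L^+\tilde L=I$. Under (A4′) and (A8), the $\mu_r$ are linearly independent, and so are the $\nu_r$. Then the $Q_r$ are linearly independent too, so $L^+\tilde L$ is invertible. In both cases $\tilde Q=WQ$ with $W$ invertible. Total masses show that each row of $W$ sums to $1$.

Evaluating on $g(U)\times V$, for Borel sets $U\subset\mathcal S$ and $V\subset\mathcal Z$, gives

$$
\tilde\mu_r(g(U))\,\tilde\nu_r(V)=\int_U\sum_lW_{rl}\,u_l(s)\,\nu_l(\kappa_s^{-1}V)\,ds.
$$

Taking $V=\mathcal Z$ shows that $U\mapsto\tilde\mu_r(g(U))$ has density $(Wu)_r$, where $u=(u_1,\dots,u_R)^{\mathsf T}$. Now let $V$ run through a countable generating $\pi$-system containing $\mathcal Z$. For almost every $s$ we obtain the equality of measures

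$$
(Wu(s))_r\,\tilde\nu_r=\sum_lW_{rl}\,u_l(s)\,(\kappa_s)_*\nu_l,\qquad r=1,\dots,R.\tag{4}
$$

If $W=I$, these are the required identities, which settles the case $\tilde L=L$. In the other case it suffices to show that $W$ is a permutation matrix. Relabelling then makes $W=I$, and $LQ=\tilde LQ$ gives $\tilde L=L$.

Let $K\subset[0,1]^R$ be the convex hull of the vectors $(\nu_1(V),\dots,\nu_R(V))$ over all Borel sets $V$. Define $\tilde K$ likewise. The set $K$ contains $0$ and spans $\mathbb R^R$, because the $\nu_r$ are linearly independent. So $K$ has positive volume. Since $V\mapsto\kappa_s^{-1}V$ is a bijection of the Borel sets, Eq. (4) gives

$$
\operatorname{diag}(Wu(s))\,\tilde K=W\operatorname{diag}(u(s))\,K.
$$

Taking volumes yields $\prod_r(Wu)_r=c\prod_ru_r$ almost everywhere, with a constant $c>0$. Cancel the base densities and drop the superscript $s$. By continuity, on all of $\mathcal S$,

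$$
\prod_{r=1}^R\Big(\sum_{l:\,W_{rl}\neq0}W_{rl}\,e^{-A_l}\,e^{\langle\Gamma_l,\mathbf T\rangle}\Big)=c'\,e^{\langle\Gamma_1+\dots+\Gamma_R,\mathbf T\rangle}.\tag{5}
$$

Expand the product and order the exponent vectors lexicographically. By (A8), the largest exponent arises in exactly one way, by choosing the largest in each factor. Its coefficient is therefore nonzero. The same holds for the smallest exponent.

By (A4′), both must equal the single exponent on the right of Eq. (5). Hence every factor has just one term. An invertible matrix with one nonzero entry per row and row sums $1$ is a permutation matrix. ∎

The next two lemmas concern one factor $t\in\{s,z\}$. We drop the index $t$ and call the component laws $\rho_r$.

**Lemma 7.3 (Affine relation).** *Assume (A3′) and (A5). Let $\phi$ be a homeomorphism of the box with $\phi_*\rho_r=\tilde\rho_r$ for all $r$. Then*

$$
\tilde{\mathbf T}\circ\phi=M\mathbf T+a,\tag{6}
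$$

*where $M$ is invertible, and $M$ and $a$ do not depend on $\phi$.*

*Proof.* Since $\phi$ is a Borel isomorphism, $d\rho_r/d\rho_1=(d\tilde\rho_r/d\tilde\rho_1)\circ\phi$ almost everywhere. The base densities cancel in these ratios, so both sides are continuous and agree everywhere. Taking logarithms gives

$$
G\,\mathbf T=\tilde G\,(\tilde{\mathbf T}\circ\phi)+b,
$$

where $b$ involves only the normalizing constants. Hence $\mathbf T=N(\tilde{\mathbf T}\circ\phi)+G^+b$ with the square matrix $N=G^+\tilde G$. If $\gamma^{\mathsf T}N=0$, then $\langle\gamma,\mathbf T\rangle$ is constant, so $\gamma=0$. Take $M=N^{-1}$ and $a=-MG^+b$. ∎

**Lemma 7.4 (Block permutation).** *Assume (A3′) and (A7). If Eq. (6) holds for a homeomorphism $\phi$ and an invertible $M$, then $M$ is a block permutation matrix.*

*Proof.* **Case $k\ge2$.** Fix a block row $j$. By Eq. (6), the $C^1$ map

$$
v\mapsto a_j+\sum_iM_{ji}\mathbf T_i(v_i)
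$$

takes values on the $C^1$ curve traced by $\tilde{\mathbf T}_j$. Its derivative therefore has rank at most one. Otherwise, by the inverse function theorem, some planar projection of its image would contain a disc, whereas a $C^1$ plane curve has zero area.

So at each $v$, the vectors $w_i(v_i)=M_{ji}\mathbf T_i'(v_i)$ are parallel. By (A3′) the values of $\mathbf T_i'$ span $\mathbb R^k$, so the values of $w_i$ span the range of $M_{ji}$.

Suppose that $M_{ji}$ and $M_{jl}$ are both nonzero, with $i\ne l$. Fix a nonzero value of $w_i$ and one of $w_l$. Since the coordinates of $v$ vary independently, these two vectors span the same line. Every value of every $w_n$ occurs at some $v$ together with at least one of them, and so lies on that line. The block row then has rank one, although invertibility of $M$ gives it rank $k\ge2$.

Thus each block row has exactly one nonzero block. Since $M$ is invertible, these blocks lie in different block columns.

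**Case $k=1$.** Define

$$
\Lambda(v)=\operatorname{span}\{\lambda:\langle\lambda,\mathbf T\rangle\text{ has a local maximum at }v\},
$$

where maxima need not be strict, and define $\tilde\Lambda$ likewise. Varying one coordinate at a time shows that $\Lambda(v)$ is spanned by those $\delta_i$ for which $\mathbf T_i$ has a local extremum at $v_i$. The same description holds for $\tilde\Lambda$. Homeomorphisms preserve local maxima, so Eq. (6) gives

$$
M^{\mathsf T}\tilde\Lambda(\phi(v))=\Lambda(v).
$$

By (A7), each $\mathbf T_i$ takes some value twice, so it has a local extremum. By (A3′), it also has a point with nonzero derivative. For each $i$ we can therefore choose $v$ with $\Lambda(v)=\mathbb R\delta_i$. Then $\tilde\Lambda(\phi(v))$ is one-dimensional, so it equals $\mathbb R\delta_j$ for some $j$. Hence row $j$ of $M$ is a nonzero multiple of $\delta_i^{\mathsf T}$. Different $i$ give different $j$, which accounts for all the rows. ∎

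*Proof of Theorems 4.3 and 4.4.* Write $x=f_x(s,z)$. Lemma 7.1 gives $\tilde f_x^{-1}(x)=(g(s),\kappa_s(z))$ and $\tilde f_y(g(s))=f_y(s)$. This proves Eq. (3) and Theorem 4.4(3).

Under the hypotheses of Theorem 4.4(1) or (2), Lemma 7.2 identifies the weights. It also lets us apply Lemmas 7.3 and 7.4 to $g$, and to $\kappa_s$ for almost every $s$. The first application is Eq. (1). The second gives

$$
\tilde{\mathbf T}^z(\kappa_s(z))=M_z\mathbf T^z(z)+a_z
$$

for almost every $s$ and all $z$, with $M_z$ and $a_z$ independent of $s$. By continuity of $h$ this holds for all $s$, which is Eq. (2). Theorem 4.3 follows because (A4) implies (A4′). ∎

### 7.2 Comparison with Existing Proofs

| Step | Sun et al. (2020) | Section 7.1 |
|---|---|---|
| Remove noise, separate $S$, prove Eq. (3) | Four deconvolutions, with Jacobians | One deconvolution and injectivity of $\tilde f_y$ |
| Match the components | Barndorff-Nielsen (1965, Corollary 3) | One volume comparison |
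| Show $M$ is invertible | Khemakhem et al. (2020, Lemma 3) and differentiation | Immediate from (A3′) |
| Show $M$ permutes blocks | Khemakhem et al. (2020, Theorems 2 and 3) | Curves have zero area, and homeomorphisms preserve maxima |

The gap in the original proof is in the second row. Barndorff-Nielsen's result concerns mixtures within one fixed exponential family. Two LaCIMs may use different families, and Example 5.4 shows that their weights can then differ.

The shortest alternative we know combines the transport argument of Xi and Bloem-Reddy (2023) with Theorems 2 and 3 of Khemakhem et al. (2020). That route still needs derivatives of the decoder, of second order when $k\ge2$, and a further argument to separate $S$ from $Z$. It also treats only known weights. In that case the volume comparison in Lemma 7.2 is not needed in our proof either.
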